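\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\medskip}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\one{{\bf 1}}

\title{Test martingales that do not depend\\ on the order of the sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T\le\tau$ a.s.\ and $\mu<\tau$. The hypothesis $\E(T)\ge\mu$ can be tested with the capital of a gambler who stakes a predictable fraction of it on each observation. We determine all such test martingales whose value, as long as the hypothesis has not been rejected, does not depend on the order of the observations. At significance level $\alpha$ they correspond one to one, by an explicit formula, to the nondecreasing boundaries that the arrival times of a Poisson process cross with probability at most $\alpha$. The integrated test martingales are special cases.

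One such test rejects no later than another on all data if and only if its boundary is nowhere higher. This gives the exact size of the rule that selects with hindsight a test from an arbitrary family of them, and may also delete a prescribed number of observations. If that size is less than 1, a single order invariant test of the same size always rejects at least as early.
\end{abstract}

\section{Introduction}

Our starting point is the paper of Hendriks \cite{H} on testing $H_0:\E(T)\ge\mu$ from a random sample $T_1,T_2,\ldots$ of a random variable $T\le\tau$, where $\mu<\tau$. Put $X_k=(\tau-T_k)/(\tau-\mu)\ge0$, so that $H_0$ says $\E(X_k)\le1$. By a \emph{test martingale} we will mean a process
\begin{equation}\label{tm}
M_0=1,\qquad M_k=M_{k-1}\cdot(1-c_{k-1}+c_{k-1}X_k),
\end{equation}
where the stake $c_{k-1}\in[0,1]$ is a function of $X_1,\ldots,X_{k-1}$. At level $\alpha$ one rejects $H_0$ as soon as $M_k\ge1/\alpha$. A constant stake $c$ gives the process $M_k(c)$. A probability measure $\pi$ on $[0,1]$ gives the \emph{integrated} test martingale $M_k(\pi)=\int M_k(c)\,\pi(dc)$, which is the choice recommended in \cite{H}.

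In financial auditing $T$ is the tainting of an item, and items are often examined in batches. There the integrated test martingales have a useful property: two auditors who have examined the same items hold the same capital, in whatever order they worked. We ask which other test martingales have this property. Since sampling ends at rejection, we require it only before that time.

To make this precise, let $I=[0,\infty)$ be the set of possible values of $X_k$. If a lower bound $\tau_0<\mu$ for $T$ is known, take $I=[0,(\tau-\tau_0)/(\tau-\mu)]$ instead. All data sequences have their terms in $I$, and $M(x)$ denotes the capital after the finite sequence $x$. We call $x$ \emph{live} if the capital is less than $1/\alpha$ after each initial segment of $x$, including $x$ itself. A test martingale is \emph{order invariant at level $\alpha$} if $M(x)=M(y)$ whenever $x$ and $y$ are live and $y$ is a permutation of $x$.

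The answer is an object familiar to auditors. When every item is either right or wrong, they use stop-or-go plans, which prescribe for each $j$ the sample size that suffices if at most $j$ errors are found. The risk of such a plan is usually computed in the Poisson approximation. We show that every Poisson plan of risk at most $\alpha$ extends to an order invariant test martingale for arbitrary taintings, and that there are no others (Theorem \ref{main}). The size of the test is exactly the Poisson risk.

The correspondence also preserves the comparison between tests (Theorem \ref{compare}). We use this to quantify two warnings in \cite{H}: the stake must not be revised after the observation, and items must be hidden until they are processed. Theorem \ref{hindsight} gives the exact size if an order invariant test is selected afterwards from a given family, and a prescribed number of unwelcome items is left out.

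\medskip
The processes (\ref{tm}) and their integrated versions go back to Kaplan and Stark, see the account in \cite{H2}. They were developed further by Waudby-Smith and Ramdas \cite{WR} and by Orabona and Jun \cite{OJ}. Clerico \cite{C} shows that such betting processes form a complete class for testing a bounded conditional mean. Symmetric polynomials that are affine in each variable are used by Vovk and Wang \cite{VW} to merge e-values. Those have nonnegative coefficients, while ours in general do not. That the conditional rejection probabilities of a test form a martingale under a simple hypothesis is well known (\cite[Remark 1]{H2}, \cite{RRLK}). Here we have to extend such a martingale from Poisson data to all data while keeping it symmetric and nonnegative.

Concerning hindsight, Ming et al.\ \cite{MRSWW} prove $\P\{\sup_cM_n(c)\ge1/\alpha\}\le\alpha$ for independent data and a \emph{fixed} $n$, and show that this fails for martingale dependence. Bounds that hold uniformly in time have been obtained by comparing $\sup_cM_n(c)$ with an integrated test martingale \cite{OJ}. For thresholds that depend on $c$ but not on $n$, Corollary \ref{stake} gives the exact worst case probability. Poisson crossing probabilities also occur as sharp bounds in \cite{S}, for a different statistic, namely an adapted sum compared with its compensator.

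\medskip
The \emph{size} of a test is the supremum of its probability of ever rejecting, over all random samples that satisfy $H_0$. Our upper bounds for the size also hold under the wider hypothesis
$$H_0':\quad \E(X_k\mid X_1,\ldots,X_{k-1})\le1\ \hbox{ for all }k.$$
We use Ville's maximal inequality: a nonnegative supermartingale starting at $a$ reaches $[1,\infty)$ with probability at most $a$. We write $(x,y)$ for the concatenation of sequences and $0^j$ for a sequence of $j$ zeros.

In section \ref{plans} we introduce plans and explain how to update a plan by an observation. Section \ref{classification} contains the classification. Section \ref{behavior} treats comparison, size and power of the tests, and section \ref{conf} confidence bounds.

\section{Sampling plans}\label{plans}

Let $\Gamma_0=0$ and let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate 1. For a nondecreasing sequence $b=(b_0,b_1,\ldots)$ in $(-\infty,\infty]$ define
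$$\psi_j(t)=\P\{\forall i\ge0:\ t+\Gamma_{i+1}<b_{j+i}\},\qquad a_j=a_j(b)=1-\psi_j(0).$$
We call $a_0=\P\{\exists j:\Gamma_{j+1}\ge b_j\}$ the \emph{risk} of $b$. It is the limit, for a small error rate $\mu$, of the probability that for some $j$ there are at most $j$ errors among the first $b_j/\mu$ items.

The sequence $b$ is a \emph{plan} if $\psi_0$ is not identically zero. In particular a sequence of risk less than 1 is a plan with $b_0>0$. Sequences are compared termwise, and $\sigma b=(b_1,b_2,\ldots)$. If $b$ is a plan, so are $\sigma b$ and $b+s$ for $s\ge0$.

Conditioning on $\Gamma_1$ gives
\begin{equation}\label{rec}
\psi_j(t)=\int_t^\infty e^{t-v}\,\one\{v<b_j\}\,\psi_{j+1}(v)\,dv .
\end{equation}
The function $\psi_j$ is continuous and nonincreasing, it vanishes on $[b_j,\infty)$, and $\psi_j\le\psi_{j+1}$.

\begin{lemma}\label{zeroone}
Let $b$ be a nondecreasing sequence.

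(a) If $b$ is a plan, then $\psi_j(t)>0$ for all $t<b_j$, and $\psi_j(t)\to1$ as $t\to-\infty$.

(b) Let $J=\R$ or $J=[0,\infty)$. If Borel functions $u_j:J\to[0,1]$ satisfy the recursion (\ref{rec}) on $J$, then there is $\kappa\in[0,1]$ with $u_j=\kappa\psi_j$ on $J$ for all $j$.
\end{lemma}

\begin{proof}
Let $f_n:\R\to[0,1]$ be Borel functions. By the Hewitt--Savage zero-one law, $\limsup_nf_{j+n}(t+\Gamma_n)$ is a.s.\ equal to a constant $\kappa(j,t)$. For $m>j$, conditioning on $\Gamma_{m-j}$ shows that $\kappa(m,v)=\kappa(j,t)$ for almost every $v>t$. Any two pairs $(j,t)$ can thus be compared with a common pair $(m,v)$. So $\kappa(j,t)=\kappa$ does not depend on $(j,t)$.

(a) Take $f_n(v)=\one\{v\ge b_{n-1}\}$ for $n\ge1$. Since $\psi_0$ is positive somewhere, $\kappa=0$. Hence for every $(j,t)$, a.s.\ $t+\Gamma_{i+1}<b_{j+i}$ for all large $i$. It follows that $\sup_i(\Gamma_{i+1}-b_{j+i})<\infty$ a.s., which gives the limit at $-\infty$.

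It also follows that $\E(\psi_{j+n}(t+\Gamma_n))>0$ for some $n\ge1$, so that $\psi_{j+n}(v)>0$ for some $v>t$. If $t<b_j$ we may decrease $v$ to have $t<v<b_j$. Then $\psi_j(t)\ge\P\{t+\Gamma_n<v\}\,\psi_{j+n}(v)>0$.

(b) Take $f_n=u_n$, extended by zero outside $J$. For $t\in J$ the recursion says that
$$\one\{\forall i<n:\ t+\Gamma_{i+1}<b_{j+i}\}\cdot u_{j+n}(t+\Gamma_n),\qquad n\ge0,$$
is a bounded martingale starting at $u_j(t)$. Its limit is $\kappa$ on the event defining $\psi_j(t)$, and 0 elsewhere. Now take expectations.
\end{proof}

For a plan $b$ and $t<b_{j+1}$ put
$$r_j(t)=\int_t^{b_j}e^{t-v}\,\frac{\psi_{j+1}(v)}{\psi_{j+1}(t)}\,dv .$$
The integral is oriented, so $r_j(t)<0$ if $t>b_j$. If $t\le b_j$, then $r_j(t)=\psi_j(t)/\psi_{j+1}(t)$. Thus $r_j$ is continuous, $r_j\le1$, and $r_j(t)\to1$ as $t\to-\infty$. The next lemma rests on the usual composition argument for totally positive kernels (cf.\ \cite{K}).

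\begin{lemma}\label{ratio}
If $b\le\tilde b$ are plans, then $r_j\le\tilde r_j$ on $(-\infty,b_{j+1})$. In particular $r_j$ is nonincreasing, and $r_j\le r_{j+1}$ on $(-\infty,b_{j+1})$.
\end{lemma}

\begin{proof}
We first show that for all $j$
\begin{equation}\label{tp}
\psi_j(v)\,\tilde\psi_j(t)\le\psi_j(t)\,\tilde\psi_j(v)\qquad(t\le v).
\end{equation}
Replace the terms of both plans with index at least $n$ by $\infty$. It suffices to treat these plans and let $n\to\infty$. Now (\ref{tp}) is trivial for $j\ge n$. Assume it for $j+1$, put $f(s)=e^{-s}\one\{s<b_j\}\psi_{j+1}(s)$, and define $\tilde f$ likewise. Since $b_j\le\tilde b_j$, we have $f(s_2)\tilde f(s_1)\le f(s_1)\tilde f(s_2)$ for $s_1\le s_2$. Integrate over $t<s_1<v<s_2$. With $F(t)=\int_t^\infty f=e^{-t}\psi_j(t)$ this gives
$$F(v)\,(\tilde F(t)-\tilde F(v))\le(F(t)-F(v))\,\tilde F(v),$$
which is (\ref{tp}) for $j$.

Fix $t<b_{j+1}$. By (\ref{tp}), the integrand of $r_j(t)$ is at most that of $\tilde r_j(t)$ for $v\ge t$, and at least that of $\tilde r_j(t)$ for $v\le t$. If $t\le b_j$, the claim follows from $[t,b_j]\subseteq[t,\tilde b_j]$. If $t\ge\tilde b_j$, it follows from $[b_j,t]\supseteq[\tilde b_j,t]$, both integrals being negatively oriented. In the remaining case $r_j(t)<0<\tilde r_j(t)$.

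For the last two claims take $\tilde b=b+s$, for which $\tilde r_j(t)=r_j(t-s)$, and $\tilde b=\sigma b$, for which $\tilde r_j=r_{j+1}$.
\end{proof}

We think of a plan as the work that remains to be done. After an observation $z\ge0$ we replace $b$ by the sequence $b^z$ defined by
\begin{equation}\label{update}
b^z_j=\sup\{t<b_{j+1}\mid 1-z+z\,r_j(t)>0\}.
\end{equation}
This choice makes the remaining risk an affine function of $z$, until it reaches 1.

\begin{lemma}\label{upd}
Let $b$ be a plan and $z\ge0$.

(a) The sequence $b^z$ is a plan. If $b_0>0$, then for all $j$
$$a_j(b^z)=\min\{1,\ z\,a_j(b)+(1-z)\,a_{j+1}(b)\}.$$

(b) The plan $b^z$ is nondecreasing in $b$ and nonincreasing in $z$. Moreover $b^0=\sigma b$ and $(\sigma b)^z=\sigma(b^z)$.

(c) If $z\ge1$, then $b^z_j\le b_j-\log z$.
\end{lemma}

\begin{proof}
(a) On $(-\infty,b_{j+1})$ put $g_j=1-z+z\,r_j$ and $u_j=g_j\psi_{j+1}$. The function $g_j$ is continuous, at most 1, and tends to 1 at $-\infty$. By Lemma \ref{ratio} it is nonincreasing and $g_j\le g_{j+1}$. Hence $u_j$ is positive precisely on the nonempty interval $(-\infty,b^z_j)$, and $b^z$ is a nondecreasing sequence. For $t<b_j$ we have
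\begin{equation}\label{affine}
u_j(t)=z\,\psi_j(t)+(1-z)\,\psi_{j+1}(t).
\end{equation}
For all $t<b_{j+1}$ we have
\begin{equation}\label{two}
e^{-t}u_j(t)=z\int_t^{b_j}e^{-v}\psi_{j+1}(v)\,dv+(1-z)\int_t^{b_{j+1}}e^{-v}\psi_{j+2}(v)\,dv .
\end{equation}
By (\ref{affine}) with index $j+1$, the derivative of (\ref{two}) is $-e^{-t}u_{j+1}(t)$.

We claim that (\ref{two}) tends to 0 as $t\uparrow b^z_j$. If $b^z_j<b_{j+1}$, this holds by continuity of $g_j$. If $b^z_j=b_{j+1}$, possibly infinite, the limit is $-z\int_{b_j}^{b_{j+1}}e^{-v}\psi_{j+1}(v)\,dv\le0$. Being a limit of positive numbers, it is 0.

So the functions equal to $u_j$ on $(-\infty,b^z_j)$ and to 0 elsewhere take values in $[0,1]$ and satisfy (\ref{rec}) for the sequence $b^z$. By Lemma \ref{zeroone}(b) they equal $\kappa$ times the functions $\psi_j$ of $b^z$. Since $u_0(t)\to1$ as $t\to-\infty$, we have $\kappa=1$ and $b^z$ is a plan. If $b_0>0$ we get $1-a_j(b^z)=\max\{0,u_j(0)\}$, and (\ref{affine}) gives the formula.

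(b) This follows from (\ref{update}), Lemma \ref{ratio} and $r_j\le1$.

(c) Let $t<b^z_j$. As $z\ge1$ and $g_j(t)>0$, we have $r_j(t)>0$, so $t<b_j$. Since $\psi_{j+1}$ is nonincreasing, $r_j(t)\le1-e^{t-b_j}$. Thus $0<g_j(t)\le1-z\,e^{t-b_j}$, and $t<b_j-\log z$.
\end{proof}

\section{Order invariant test martingales}\label{classification}

Let $b$ be a plan with $b_0>0$. For $x=(x_1,\ldots,x_k)$ define the symmetric polynomial
\begin{equation}\label{W}
W(x)=\sum_{S\subseteq\{1,\ldots,k\}}a_{|S|}\prod_{i\in S}(1-x_i)\prod_{i\notin S}x_i .
\end{equation}
It can be computed from $W(0^j)=a_j$ and
\begin{equation}\label{Wrec}
W(x,z,0^j)=z\,W(x,0^j)+(1-z)\,W(x,0^{j+1}).
\end{equation}
The \emph{test of the plan $b$} rejects at time
$$N_b=\min\{k\mid W(x_1,\ldots,x_k)\ge1\},$$
where $\min\emptyset=\infty$. Let $b^{[k]}$ be the result of updating $b$ successively by $x_1,\ldots,x_k$.

\begin{lemma}\label{remaining}
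We have $N_b=\min\{k\mid b^{[k]}_0\le0\}$. For $k<N_b$ and all $j$,
$$a_j(b^{[k]})=W(x_1,\ldots,x_k,0^j).$$
\end{lemma}

\begin{proof}
By Lemma \ref{zeroone}(a), a plan has risk less than 1 if and only if its first term is positive, and then all its $a_j$ are less than 1. Suppose that $b^{[k]}_0>0$ and that the formula holds at time $k$, as is the case for $k=0$. Lemma \ref{upd}(a) and (\ref{Wrec}) give
$$a_j(b^{[k+1]})=\min\{1,W(x_1,\ldots,x_{k+1},0^j)\}.$$
So $b^{[k+1]}_0>0$ if and only if $W(x_1,\ldots,x_{k+1})<1$, and in that case the formula holds at time $k+1$.
\end{proof}

\begin{theorem}[Classification]\label{main}
Let $0<\alpha<1$.

(a) Let $b$ be a plan with risk $a_0\le\alpha$, and put $\kappa=(1-\alpha)/(1-a_0)$. Up to and including time $N_b$, the formula
\begin{equation}\label{M}
M(x)=\frac{1-\kappa+\kappa\,W(x)}{\alpha}
\end{equation}
defines a test martingale of the form (\ref{tm}). It is order invariant at level $\alpha$ and rejects at time $N_b$.

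(b) Every test martingale of the form (\ref{tm}) that is order invariant at level $\alpha$ is given by (\ref{M}), up to and including its time of rejection, for exactly one plan $b$ of risk at most $\alpha$. With $q_j=1-\alpha M(0^j)$, the term $b_j$ is the smallest positive zero of
\begin{equation}\label{u}
u_j(t)=e^t\sum_{i\ge0}\frac{(-t)^i}{i!}\,q_{j+i},
\end{equation}
or $\infty$ if there is none. Moreover $u_j=\kappa\psi_j$ on $[0,b_j)$.
\end{theorem}

\begin{proof}
(a) We have $0<\kappa\le1$ and $M_0=1$, and $M\ge1/\alpha$ is equivalent to $W\ge1$. Before time $N_b$, Lemma \ref{remaining} gives $0\le W(x,0)\le W(x)$, and therefore $0\le M(x,0)\le M(x)$. By (\ref{Wrec}),
$$M(x,z)=z\,M(x)+(1-z)\,M(x,0)=M(x)\,(1-c+cz),$$
with the stake $c=1-M(x,0)/M(x)\in[0,1]$. If $M(x)=0$, and also after rejection, take the stake 0. Order invariance follows from the symmetry of $W$.

(b) \emph{Step 1: the capital is a polynomial.} Let $Q$ be the polynomial (\ref{W}) with $M(0^j)$ in place of $a_j$. It is symmetric, affine in each variable, and $Q(x,1)=Q(x)$. The factor in (\ref{tm}) is at most $\max\{1,X_k\}$. Hence, if $x$ is live and $n$ is given, there is $\delta>0$ such that $(x,y)$ is live for all $y\in[0,1+\delta]^n$. We prove by induction on the length of $x$:
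\begin{quote}
If $x$ is live, then for each $n$ we have $M(x,y)=Q(x,y)$ for all $y\in I^n$ close enough to $(1,\ldots,1)$.
\end{quote}

Let $x$ be empty. On $[0,1+\delta]^n$ the function $M$ is symmetric and affine in its last variable, hence affine in each variable. An observation 1 does not change the capital, so $M=Q$ on $\{0,1\}^n$. Therefore $M=Q$ on the whole cube.

Assume the claim for $x$, and let $(x,z)$ be live. Use the claim with $n+1$, and the fact that $M$ and $Q$ are affine in the last variable. It gives $M(x,y,z)=Q(x,y,z)$ for $y\in I^n$ close to $(1,\ldots,1)$, and for $n=0$ it gives $M(x,z)=Q(x,z)$. As $y\to(1,\ldots,1)$, the value $Q(x,y,z)$ tends to $M(x,z)<1/\alpha$. So for $y$ close enough both $(x,y,z)$ and $(x,z,y)$ are live, and
$$M(x,z,y)=M(x,y,z)=Q(x,y,z)=Q(x,z,y).$$
This completes the induction. Using once more that both sides are affine in the last variable, we conclude that
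\begin{equation}\label{MQ}
M(x,z)=Q(x,z)\quad\hbox{for all live $x$ and all $z\in I$.}
\end{equation}

\emph{Step 2: passing to small steps.} The sequences $0^j$ are live, and $1-\alpha\le q_j\le1$. So $u_j$ is an entire function with $u_j(0)>0$. Let $b_j\in(0,\infty]$ be its smallest positive zero. Let $y_{j,m,h}$ consist of $j$ zeros followed by $m$ terms $1+h$. Then
$$1-\alpha Q(y_{j,m,h})=\sum_{i=0}^m\binom mi(1+h)^{m-i}(-h)^i\,q_{j+i}.$$
The $i$-th term is at most $e^{mh}(mh)^i/i!$ in absolute value. By dominated convergence the sum tends to $u_j(s)$ whenever $h\downarrow0$ and $mh\to s$.

Fix $0<t<b_j$ and put $h=t/n$. Since $u_j>0$ on the compact interval $[0,t]$, for large $n$ the sums are positive for all $m\le n$. By (\ref{MQ}) and induction on $m$, the sequence $y=y_{j,n,t/n}$ is then live. Because $0\le M(y,0)\le M(y)$, we get
$$1-\alpha Q(y_{j,n,t/n})\le1-\alpha Q(y_{j+1,n,t/n})\le1 .$$
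Letting $n\to\infty$, and using continuity at $t=0$, we obtain
$$0<u_j(t)\le u_{j+1}(t)\le1\qquad(0\le t<b_j).$$
In particular $b_j\le b_{j+1}$.

\emph{Step 3: identifying the plan.} By (\ref{u}), the derivative of $e^{-t}u_j(t)$ is $-e^{-t}u_{j+1}(t)$. Also $e^{-t}u_j(t)\to0$ as $t\uparrow b_j$, whether $b_j$ is finite or not. So the functions $u_j\one_{[0,b_j)}$ satisfy (\ref{rec}) on $[0,\infty)$. By Lemma \ref{zeroone}(b) they equal $\kappa\psi_j$ for some $\kappa\le1$.

From $1-\alpha=q_0=\kappa(1-a_0)$ we see that $b$ is a plan of risk at most $\alpha$, and that $\kappa$ has the value given in (a). From $q_j=\kappa(1-a_j)$ we get $1-\alpha Q=\kappa(1-W)$. Together with (\ref{MQ}) this is (\ref{M}).

\emph{Step 4: uniqueness.} Suppose that $M$ is given by (\ref{M}) for some plan $b$ of risk at most $\alpha$. Then $q_j=\kappa\psi_j(0)$. By (\ref{rec}), the $i$-th derivative of $e^{-t}\psi_j(t)$ on $[0,b_j)$ is $(-1)^ie^{-t}\psi_{j+i}(t)$, which is at most 1 in absolute value. Taylor's theorem gives $u_j=\kappa\psi_j$ on $[0,b_j)$. This function is positive there and tends to 0 at $b_j$ if $b_j$ is finite. So $b_j$ is the smallest positive zero of $u_j$.
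\end{proof}

\subsubsection*{Integrated test martingales}

For $M_k(\pi)$ at level $\alpha$ we have $q_j=1-\alpha\int(1-c)^j\pi(dc)$, and (\ref{u}) becomes
\begin{equation}\label{mix}
u_j(t)=1-\alpha\int e^{ct}(1-c)^j\,\pi(dc).
\end{equation}
So its plan is the boundary given by the method of mixtures (cf.\ \cite{RS}) for the Poisson process. Recall Hausdorff's theorem: a sequence is the moment sequence of a finite measure on $[0,1]$ if and only if it is completely monotone. It follows that (\ref{M}) is an integrated test martingale precisely if $a_0,a_1,\ldots$ is completely monotone.

\begin{remark}
It is essential that symmetry is required only before rejection. Suppose that $I=[0,\infty)$ and that $M$ is symmetric on all sequences. Then $M$ is nonnegative and affine in each variable, so all its coefficients are nonnegative. The coefficient of $x_1\cdots x_i$ in $M_{i+j}$ is $\sum_l(-1)^l\binom il M(0^{j+l})$. Hence $M(0^j)$ is completely monotone in $j$, and $M$ is an integrated test martingale.
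\end{remark}

Here are two plans that do not come from integrated test martingales.
\begin{itemize}
\item The two-stage plan $(b_0,b_1,\infty,\ldots)$ has $a_0=e^{-b_0}+b_0e^{-b_1}$, $a_1=e^{-b_1}$ and $a_j=0$ for $j\ge2$. For positive observations
$$W(x)=\Big(a_0+a_1\sum_{i=1}^k(x_i^{-1}-1)\Big)\prod_{i=1}^kx_i .$$
For instance $b_0=3.5$ and $b_1=5.2$ give risk $0.0495$.

\item The plan with a fixed sample size and $d\ge1$ tolerated errors has $b_0=\cdots=b_d=R>d$ and $b_j=\infty$ for $j>d$. Here $a_j$ is the probability that a Poisson variable of mean $R$ is at most $d-j$. By (\ref{mix}), the plan of an integrated test martingale can only lie below this one if its level is at least
$$\big(\max_c e^{cR}(1-c)^d\big)^{-1}=e^{-R}(eR/d)^d .$$
For $d=3$ and $R=7.754$ the risk is $0.050$, while this lower bound exceeds $0.148$.
\end{itemize}

\section{Behavior of the tests}\label{behavior}

By Theorem \ref{main}, the order invariant tests are the tests $N_b$ of the plans with $b_0>0$. To compare two of them it is enough to compare their plans.

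\begin{theorem}\label{compare}
Let $b$ and $\beta$ be plans with positive first terms. Then $N_b\le N_\beta$ on all data sequences if and only if $b\le\beta$. Moreover $N_b$ is nonincreasing in each observation $x_i$.
\end{theorem}

\begin{proof}
By Lemma \ref{upd}(b), $b^{[k]}$ is nondecreasing in $b$ and nonincreasing in each $x_i$. With Lemma \ref{remaining} this proves the `if' part and the last claim.

Suppose that $\beta_j<t<b_j$, and consider the sequence $y_{j,n,t/n}$ for large $n$. By Step 2 in the proof of Theorem \ref{main}, the test of $b$ does not reject on it. By Lemma \ref{upd}(b) and (c), updating $\beta$ by this sequence gives a first term of at most $\beta_j-n\log(1+t/n)<0$. So the test of $\beta$ does reject.
\end{proof}

\subsubsection*{Probability of Type I error}

Let $\mathcal B$ be a nonempty set of pairs $(\beta,w)$, where $\beta$ is a plan with $\beta_0>0$ and $w\ge0$ is an integer. The set is fixed in advance. The \emph{hindsight rule} of $\mathcal B$ has rejected by time $k$ if, for some $(\beta,w)\in\mathcal B$, one can delete at most $w$ of the observations $x_1,\ldots,x_k$ so that the test of $\beta$ rejects on the remaining sequence. The pair, the deleted items and the time may all be chosen after seeing the data. If the rejection event is not measurable we use outer probability.

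\begin{theorem}\label{hindsight}
Put
$$b_j=\inf_{(\beta,w)\in\mathcal B}\beta_{\max\{j-w,0\}} .$$
The size of the hindsight rule, under $H_0$ as well as under $H_0'$, is the risk $a_0=\P\{\exists j:\Gamma_{j+1}\ge b_j\}$. If $a_0<1$, the order invariant test $N_b$ has the same size and rejects no later on every data sequence. In particular the size of the test of any plan with $b_0>0$ equals its risk.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $a_0<1$, so that $b$ is a plan with $b_0>0$. Fix a data sequence, a pair $(\beta,w)\in\mathcal B$ and at most $w$ positions to be deleted. Let $d_k$ be the number of these positions up to time $k$. Let $\beta^{(k)}$ be the result of updating $\beta$ by the observations retained up to time $k$. We claim that
\begin{equation}\label{inv}
\sigma^{w-d_k}\,b^{[k]}\le\beta^{(k)} .
\end{equation}
For $k=0$ this follows from the definition of $b$. A retained observation preserves (\ref{inv}), because updating is monotone and commutes with $\sigma$. A deleted observation $z$ lowers the exponent by one and leaves the right side unchanged. It preserves (\ref{inv}) because $(b^{[k]})^z\le(b^{[k]})^0=\sigma b^{[k]}$.

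By (\ref{inv}), $\beta^{(k)}_0\le0$ implies $b^{[k]}_0\le0$. By Lemma \ref{remaining} the test $N_b$ therefore rejects no later than the hindsight rule.

Before rejection we have $0\le W(x,0)\le W(x)$. By (\ref{Wrec}), under $H_0'$ the process $W$ stopped at $N_b$ is thus a nonnegative supermartingale starting at $a_0$. Ville's inequality gives $\P\{N_b<\infty\}\le a_0$.

\emph{Lower bound.} For small $h>0$ let $X$ equal $e^h$ with probability $e^{-h}$, and 0 otherwise. Then $\E(X)=1$. We construct a random sample of $X$ by putting $\lfloor(\Gamma_i-\Gamma_{i-1})/h\rfloor$ terms $e^h$ between the $(i-1)$-th and the $i$-th zero.

Suppose that $\Gamma_{j+1}>b_j$ for some $j$, an event of probability $a_0$. Choose $(\beta,w)\in\mathcal B$ with $\beta_{\max\{j-w,0\}}<\Gamma_{j+1}$. Just before its $(j+1)$-th zero, the sample consists of $j$ zeros and $n$ terms $e^h$, where $nh>\Gamma_{j+1}-(j+1)h$. Delete $\min\{j,w\}$ zeros. By Lemma \ref{upd}(b) and (c), updating $\beta$ by the remaining terms gives a first term of at most $\beta_{\max\{j-w,0\}}-nh$. This is negative for all small $h$, and then the hindsight rule rejects. By Fatou's lemma the limit inferior of its rejection probability, as $h\downarrow0$, is at least $a_0$.

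The last claim is the case of a single pair $(b,0)$.
\end{proof}

We first apply this to the choice of the stake. We read $0\cdot\log0$ as 0.

\begin{corollary}\label{stake}
Let $C\subseteq(0,1]$ be nonempty and $g:C\to(0,\infty)$. Under $H_0$, and also under $H_0'$, the supremum of $\P\{\exists k\ \exists c\in C:\log M_k(c)\ge g(c)\}$ is the risk of the sequence
$$b_j=\inf_{c\in C}\frac{g(c)-j\log(1-c)}{c}.$$
\end{corollary}

\begin{proof}
By (\ref{mix}), the plan of $M_k(c)$ at level $e^{-g(c)}$ has the terms $(g(c)-j\log(1-c))/c$. Apply Theorem \ref{hindsight} with $w=0$.
\end{proof}

The second application concerns an auditor who sets aside at most $w$ items at any time, for instance because their examination is unfinished, and evaluates $M(\pi)$ on the others. Which items are set aside may depend on their values.

\begin{corollary}\label{pending}
Let $\pi$ be a probability measure on $(0,1]$ and $0<\alpha<1$. The rule that rejects as soon as $M(\pi)\ge1/\alpha$ holds after deleting at most $w$ suitably chosen observations has size
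$$\E\Big(\min\Big\{1,\ \alpha\int e^{c\,\Gamma_w}\pi(dc)\Big\}\Big).$$
\end{corollary}

\begin{proof}
Let $\beta$ be the plan of $M(\pi)$, with functions $\psi_j$. Since $q_j\to1$ and $q_j\le\kappa\le1$, we have $\kappa=1$. So (\ref{mix}) gives $\psi_0(t)=\max\{0,1-\alpha\int e^{ct}\pi(dc)\}$ for $t\ge0$. Conditioning on $\Gamma_w$ shows that the sequence $\beta_{\max\{j-w,0\}}$ has risk $1-\E(\psi_0(\Gamma_w))$. Apply Theorem \ref{hindsight}.
\end{proof}

As an illustration take $\alpha=0.05$ and the interval of stakes $[0.6,1]$ used in the tables of \cite{H}. For uniform $\pi$ on this interval, one deleted item raises the size to $0.159$.

For the best stake in hindsight, take $C=[0.6,1]$ and $g=\log20$. Let $p_j$ be the probability that $j$ is the first index with $\Gamma_{j+1}\ge b_j$. Splitting the event of exactly $j$ arrivals before $b_j$ according to this first index gives
$$\sum_{i\le j}p_i\,e^{b_i}\frac{(b_j-b_i)^{j-i}}{(j-i)!}=\frac{b_j^{\,j}}{j!}.$$
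The rounded values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$j$&0&1&2&3&4&5\\\hline
$b_j$&2.996&5.744&7.689&9.432&11.066&12.628\\
$p_j$&0.0500&0.0096&0.0058&0.0042&0.0033&0.0028
\end{tabular}
\end{center}
For $j\ge6$ the infimum is attained at $c=0.6$. Put $y_j=0.05\,e^{0.6b_j}\,0.4^{\,j}$, so that $y_j=1$ for $j\ge6$. Optional stopping of the Poisson martingale with stake $0.6$ gives $\sum_jp_jy_j=0.05$. The size is therefore $0.05+\sum_{j\le5}p_j(1-y_j)\approx0.090$.

\subsubsection*{Power}

If validity under the wider hypothesis $H_0'$ is required, the test of a plan cannot be improved without increasing its size. We do not claim this for $H_0$ alone.

\begin{theorem}
Let $b$ be a plan with $b_0>0$. A test that rejects no later than $N_b$ on every data sequence, and strictly earlier on at least one, has size greater than $a_0$ under $H_0'$.
\end{theorem}

\begin{proof}
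There is a sequence $x=(x_1,\ldots,x_n)$ on which the new test has rejected and $N_b$ has not. We construct a process satisfying $H_0'$. As long as $k\le n$ and the earlier observations agree with $x$, let $X_k$ have mean 1 and the following possible values:
\begin{itemize}
\item $x_k$ and 0, if $x_k>1$;
\item only 1, if $x_k=1$;
\item $x_k$ and $1+\delta$, if $x_k<1$, where $\delta>0$ is so small that $1+\delta\in I$ and $W(x_1,\ldots,x_{k-1},1+\delta)<1$.
\end{itemize}
Let $\rho$ be the time of the first disagreement with $x$, or $n$ if there is none. Then $N_b>\rho$ and $\E(W(X_1,\ldots,X_\rho))=a_0$. The sequence $x$ occurs with some probability $p>0$.

After time $\rho$ continue with the two-point distribution from the proof of Theorem \ref{hindsight}. As $h\downarrow0$, the conditional probability that $N_b$ rejects tends to the risk of $b^{[\rho]}$. By Lemma \ref{remaining} this risk is $W(X_1,\ldots,X_\rho)$. The rejection probability of the new test thus has limit inferior at least $a_0+p\,(1-W(x))>a_0$.
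\end{proof}

\begin{remark}
If $b_0>0$ and $b_j/j\to1$, the test of the plan $b$ has power 1 against every integrable $T\le\tau$ with $\E(T)<\mu$. Indeed, for $0<c<1$ the number $g(c)=\sup_j(c\,b_j+j\log(1-c))$ is positive and finite. By Theorem \ref{compare} the test has rejected by the time that $\log M_k(c)\ge g(c)$. For small $c>0$ we have $M_k(c)\to\infty$ a.s.\ (\cite[Section 4]{H}).
\end{remark}

\section{Confidence regions}\label{conf}

In \cite{H} upper bounds are obtained from families of test martingales that increase with $\mu$. For order invariant tests it suffices to use the same plan for all $\mu$. Fix a plan $b$ of risk at most $\alpha<1$. Let $N_b^\mu$ be its rejection time on the data $(\tau-T_k)/(\tau-\mu)$, and put
$$U_k=\inf\{\mu<\tau\mid N_b^\mu\le k\},\qquad\inf\emptyset=\infty .$$

\begin{theorem}
For a random sample of an integrable $T\le\tau$ we have $\P\{\forall k:\E(T)\le U_k\}\ge1-\alpha$. The bound $U_k$ is nondecreasing in each $T_i$ and in the plan $b$.
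\end{theorem}

\begin{proof}
The data $(\tau-T_i)/(\tau-\mu)$ are nondecreasing in $\mu$ and decreasing in $T_i$. By Theorem \ref{compare}, with $I=[0,\infty)$, the time $N_b^\mu$ is nonincreasing in $\mu$ and nondecreasing in $T_i$ and in $b$. This gives the second claim.

Let $\nu=\E(T)$. If $\nu<\tau$, then $U_k<\nu$ for some $k$ implies $N_b^\nu<\infty$. By Theorem \ref{hindsight} this has probability at most $\alpha$. If $\nu=\tau$, all data are a.s.\ zero and no $\mu$ is ever rejected.
\end{proof}

\end{document}
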